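# Robust Multi-matchings for Every Concave Welfare Function without Independent Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of constrained resources to $g$ groups whose valuations are only known to lie in an uncertainty set. Lobo, Payan, Cousins and Zick reduce the robust problem to one concave program for utilitarian welfare, and for egalitarian welfare when the groups' uncertainty sets are independent. We give an approximation scheme for every monotone concave welfare function, with no independence assumption. Its cost depends on the number $\nu$ of ellipsoidal or linear constraints needed to certify that utilities are nonnegative. For fixed $\nu$ and $\varepsilon$, it finds a $(1-\varepsilon)$-optimal fractional allocation in polynomial time, whatever the number of groups, the dimension, and the remaining constraints. The exponent is $O(\nu/\varepsilon^2)$, and we prove that this is optimal in the oracle model. We also locate a sharp threshold. An ellipsoid inside the nonnegative orthant has $\nu=1$. If its radius may be larger by any fixed percentage, so that it must be truncated, then robust Nash welfare for $n$ agents and $m$ item types is NP-hard to approximate within $(nm)^{1-\delta}$.

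## 1 Introduction

A conference assigns reviewers before it knows how good their reviews will be. It predicts the match qualities, surrounds the prediction with a confidence region, and looks for an assignment that serves all subject areas well throughout that region. Usually one predictor is fitted to all areas, so an error in one area restricts the possible errors in the others. Usually, too, the organizers want a compromise between the total utility and the utility of the worst-off area. Nash welfare, the other power means, and Gini welfare are such compromises.

Lobo, Payan, Cousins and Zick [1] study this problem for uncertainty sets defined by ellipsoids and linear inequalities. Their main results replace the max-min problem by a single concave maximization, for two objectives. The utilitarian result holds for all these sets. The egalitarian result requires the set to be a product over groups, as does their decomposition for general monotone welfare.

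For coupled groups and general welfare, they suggest convex-concave minimax methods or adversarial subgradient ascent. However, a nonlinear concave welfare function makes the objective concave in the valuations, and not convex. The adversary must therefore minimize a concave function, and neither method comes with a polynomial bound. We show when this obstacle can be overcome and at what cost.

### 1.1 Our Contributions

Our main result (Theorem 3.3) is a multiplicative approximation scheme for robust allocation under any monotone concave welfare function. Its parameter $\nu$ counts only the constraints needed to keep the utilities of coupled groups nonnegative. Independent groups have $\nu=0$. Any subset of a nonnegative ellipsoid has $\nu\le1$, however many further constraints describe it. Every instance has $\nu\le g$.

The scheme rests on a structural fact. For fixed $\nu$ and $\varepsilon$, polynomially many valuations contain a nearly worst one for all welfare functions at once (Proposition 3.5). When the constraints certify nonnegativity entry by entry, this gives a single concave program (Corollary 3.6). For one nonnegative ellipsoid, $g$ valuations already give a factor of $5$ (Proposition 3.7). We also observe that the exact egalitarian result needs no independence (Proposition 3.1).

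Two lower bounds delimit the scheme. The exponent $\nu/\varepsilon^2$ is optimal up to a constant factor (Theorem 4.1). With no bound on $\nu$, an allocation that ignores the valuations has essentially the best possible ratio for Nash welfare (Theorem 4.2). That theorem also determines the best ratio for each power mean with negative exponent. Table 1 gives an overview.

### 1.2 Related work

Cousins, Payan and Zick [2] introduced robust reviewer assignment under utilitarian welfare. Chen and Lyu [3] learn robust allocations from incomplete data, with an objective that is convex in the adversary's variable. Work on rounding group-fair allocations, such as [4], takes the valuations as known. We know of no earlier multiplicative scheme for general concave welfare with unboundedly many coupled groups and unbounded dimension.

Our scenario sets are convex approximation sets in the sense of Diakonikolas and Yannakakis [5]; see also [6]. The general constructions are polynomial only for a fixed number of objectives, which here means fixed $g$. Likewise, the scheme of Goyal and Ravi [7] for concave minimization needs fixed rank. We borrow the geometric grid of weights from this literature. The idea of enumerating sparse weight vectors appears in Barman [8], where it gives additive guarantees for bilinear programs.

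Our sparsity lemma adapts the barrier method of Batson, Spielman and Srivastava [9] to second-order cones. Sparsification over general cones is studied by Saunderson [10]. We prove the one-sided form that we need and claim no novelty for the method. Proposition 3.7 uses a centroid argument in the spirit of Inaba, Katoh and Imai [11]. The hardness proof combines Zuckerman's theorem [12] with list pruning of the kind used for membership-comparable sets [13].

## 2 Fair Resource Allocation under Coupled Uncertainty

**Table 1.** Robust optimization over fractional allocations. "Tight" means that the exponent of the ratio cannot be lowered unless P = NP.

| Welfare | Independent groups | Fixed $\nu$ | Unrestricted $\nu$ |
|---|---|---|---|
| Utilitarian | exact [1] | exact [1] | exact [1] |
| Egalitarian | exact [1] | exact (Prop. 3.1) | exact (Prop. 3.1) |
| Power mean, $p<0$ | decomposes [1] | $1-\varepsilon$ (Thm. 3.3) | ratio $g^{-1/p}$, tight (Thm. 4.2) |
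| Nash; any monotone concave | decomposes [1] | $1-\varepsilon$ (Thm. 3.3) | ratio $nm$, tight (Thm. 4.2) |

### 2.1 Allocations and Welfare

We use the model of [1]. There are $n$ agents, divided into a family $\mathcal G$ of $g$ groups, and $m$ item types. The polytope $\mathcal A\subseteq\mathbb R_+^{nm}$ of fractional allocations is given by integer lower and upper bounds for each agent and item type, and integer upper bounds for each pair. Under valuations $v\in\mathbb R^{nm}_+$, group $G$ has utility $u_G(a,v)=a_G^\top v_G/|G|$. The vector of group utilities is $u(a,v)$, and $\preceq$ denotes the coordinatewise order.

A *welfare function* is a nondecreasing concave map $W:\mathbb R_+^g\to\mathbb R_+$. Since $W(0)\ge0$,
$$W(\theta u)\ge\theta W(u)\qquad\text{for }0\le\theta\le1.\tag{1}$$
Examples are the power means $M_p(u)=(\frac1g\sum_G u_G^p)^{1/p}$ for $p\le1$. Their limits $M_0$ and $M_{-\infty}$ are Nash and egalitarian welfare.

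### 2.2 Optimizing Allocations under Coupled Uncertainty

The uncertainty set is
$$\mathcal V=\{v\succeq0: Qv\succeq b\}\cap E_1\cap\dots\cap E_\ell,\qquad E_i=\{\bar v_i+r_iS_i^{1/2}z:\|z\|\le1\}.\tag{2}$$
Here $Q$ has $k$ rows, each $S_i$ is positive semidefinite, and norms are Euclidean. We assume that $\mathcal V$ is bounded and has a point in the relative interior of every $E_i$. The objective is
$$F(a)=\inf_{v\in\mathcal V}W(u(a,v)),\qquad \mathrm{OPT}=\sup_{a\in\mathcal A}F(a).$$
An allocation has *ratio* $\rho$ if $F(a)\ge\mathrm{OPT}/\rho$. We write $U$ for a known upper bound on all group utilities, and $\omega$ for the optimal robust egalitarian welfare.

An *oracle call* either minimizes a linear function over $\mathcal V$, or returns the value and a supergradient of $W$ at a positive vector. Our upper bounds count oracle calls and exact arithmetic operations.

**Example 2.1 (The Cost of Assuming Independence).** Take an even number $g$ of single-agent groups. Each receives one unit in total of two plentiful items. The safe item is worth $\beta>0$. The risky item is worth $1-z_i$ to agent $i$, where $\|z\|\le1$. Let $W$ be the mean utility of the worse-off half. Giving everyone the risky item guarantees $1-\sqrt{2/g}$. If $\mathcal V$ is replaced by the product of its projections, all risky values can vanish together. The optimizer then gives everyone the safe item and obtains $\beta$, which may be arbitrarily small.

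## 3 Robust Welfare Optimization

We first treat egalitarian welfare exactly, and then turn to general welfare functions. All proofs are in Appendix B.

### 3.1 Robust Allocation for Group Egalitarian Welfare

The minimum over groups commutes with the minimum over valuations. Each group can therefore receive its own dual certificate for the whole set $\mathcal V$. This is the standard constraint-wise principle of robust optimization [14]. Let $c_G(a)\in\mathbb R^{nm}$ equal $a_G/|G|$ on the coordinates of $G$ and zero elsewhere.

**Proposition 3.1 (Egalitarian Dual without Independence).** *An optimal robust egalitarian allocation and its value $\omega$ are obtained by maximizing $t$ over $a\in\mathcal A$, $\beta_G\in\mathbb R^k_+$ and $y_{G,i}\in\mathbb R^{nm}$, subject to*
$$t\le b^\top\beta_G+\sum_{i=1}^\ell\big(\bar v_i^\top y_{G,i}-r_i\|S_i^{1/2}y_{G,i}\|\big),\qquad Q^\top\beta_G+\sum_{i=1}^\ell y_{G,i}\preceq c_G(a)\qquad(G\in\mathcal G).$$

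This is one second-order cone program, and it is linear when $\ell=0$.

### 3.2 Robust Allocation for Monotone Concave Welfare

Call a set *$\nu$-conic* if it is the intersection of an affine subspace with at most $\nu$ constraints $\|Mv+c\|\le h(v)$, where $h$ is affine. Halfspaces and ellipsoids are $1$-conic.

Fix a family $\mathcal G_0\subseteq\mathcal G$ of *coupled* groups such that $\mathcal V=\mathcal V_0\times\prod_{G\notin\mathcal G_0}\mathcal V_G$. The choice $\mathcal G_0=\mathcal G$ is always allowed.

**Definition 3.2 (Certified Nonnegativity).** An instance is *$\nu$-certified* if, for every $a\in\mathcal A$, there is a $\nu$-conic set containing $\mathcal V_0$ on which $u_G(a,\cdot)\ge0$ for all $G\in\mathcal G_0$.

Our algorithm needs the number $\nu$ but not the conic sets. The main cases are as follows.

- Under the independence assumption of [1], take $\mathcal G_0=\emptyset$ and $\nu=0$.
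- If group utilities are nonnegative on one of the $E_i$, then $\nu=1$ works for all $\ell$ and $k$. An example is a regression confidence ellipsoid whose lower confidence bounds are nonnegative.
- If all but $t$ of the truncations $v_e\ge0$ can be deleted from (2) without changing the set, then $\nu=\ell+k+t$ works.
- The halfspaces $u_G(a,\cdot)\ge0$ show that $\nu=g$ always works.

**Theorem 3.3 (Approximation Scheme for Concave Welfare).** *Let the instance be $\nu$-certified, let $W$ be any welfare function, and let $\varepsilon\in(0,1)$ and $\tau>0$. Using*
$$\Big(\frac{2g}{\varepsilon}\log_2\big(2+U/\tau\big)\Big)^{O((\nu+1)/\varepsilon^2)}\cdot\mathrm{poly}(\text{input size})$$
*oracle calls and arithmetic operations, one can find $\hat a\in\mathcal A$ with*
$$\inf_{v\in\mathcal V}W\big(u(\hat a,v)+\tau\mathbf 1\big)\ge(1-\varepsilon)\,\mathrm{OPT}.$$
*If $\omega>0$, then taking $\tau=\varepsilon\omega/3$ and solving the program of Proposition 3.1 once yields $a\in\mathcal A$ with*
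$$F(a)\ge(1-\varepsilon)\,\mathrm{OPT}.$$

The proof has two ingredients. The first says that an average of nonnegative affine functions is nearly dominated by an average of a few of them.

**Lemma 3.4 (Sparse Domination).** *Let $f_1,\dots,f_N$ be affine and nonnegative on a nonempty $\nu$-conic set $C$, and let $\pi$ be a distribution on $[N]$. For $\varepsilon\in(0,1)$ and any integer $K\ge8(\nu+1)/\varepsilon^2$, there are indices $i_1,\dots,i_K$, possibly repeated, with*
$$\frac1K\sum_{l=1}^Kf_{i_l}(v)\ge(1-\varepsilon)\sum_{i=1}^N\pi_if_i(v)\qquad\text{for all }v\in C.$$

The second says that minimizing all sparse combinations produces enough scenarios. They do not depend on $W$.

**Proposition 3.5 (Dominating Scenarios).** *Let $\mathcal U$ be a nonempty compact subset of a $\nu$-conic set $C$. Let $f=(f_1,\dots,f_N)$ be affine and nonnegative on $C$, with $f(\mathcal U)\subseteq[\tau,R\tau]^N$ for some $\tau>0$. For $\varepsilon\in(0,1)$ put $K=\lceil32(\nu+1)/\varepsilon^2\rceil$. With one linear minimization over $\mathcal U$ per point, one can construct $\mathcal S\subseteq\mathcal U$ of size at most $(N(1+2\varepsilon^{-1}\ln R))^K$ such that*
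$$(1-\varepsilon)\min_{s\in\mathcal S}W(f(s))\le\inf_{v\in\mathcal U}W(f(v))$$
*for every nondecreasing concave $W:\mathbb R_+^N\to\mathbb R_+$.*

Theorem 3.3 applies this to the group utilities inside a cutting-plane method. Applying it to the valuations themselves removes the adversary altogether.

**Corollary 3.6 (A Single Concave Program).** *Suppose that $\mathcal V\subseteq[\tau,R\tau]^{nm}$ with $\tau>0$, and that $\mathcal V$ lies in a $\nu$-conic subset of $\mathbb R_+^{nm}$. Then one can construct $\mathcal S\subseteq\mathcal V$ of size at most $(nm(1+2\varepsilon^{-1}\ln R))^K$ such that*
$$(1-\varepsilon)\min_{s\in\mathcal S}W(u(a,s))\le F(a)\le\min_{s\in\mathcal S}W(u(a,s))$$
*for every integral or fractional allocation, every division into groups, and every welfare function. The right-hand side is concave in $a$, and its maximizers over $\mathcal A$ are $(1-\varepsilon)$-optimal.*

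For one ellipsoid, a constant factor is much cheaper.

**Proposition 3.7 (One Scenario per Group).** *Suppose that, for each $a\in\mathcal A$, the set $\mathcal V$ lies in an ellipsoid on which $u(a,\cdot)\succeq0$. Let $v^G$ minimize $u_G(a,\cdot)$ over $\mathcal V$. Then every welfare function satisfies*
$$F(a)\le\min_{G\in\mathcal G}W(u(a,v^G))\le5F(a).$$
*If $\omega>0$, ratio $5+\varepsilon$ is attainable with the program of Proposition 3.1 and $\mathrm{poly}(\text{input size},\log(1/\varepsilon))$ oracle calls.*

## 4 Limits of Robust Welfare Optimization

### 4.1 Query Complexity for Monotone Concave Welfare

The first part of Theorem 3.3 uses only linear minimization over $\mathcal V$, so it applies to any compact uncertainty set. Its exponent is already necessary for a product of $\nu$ balls, and for a single ball when $\nu=1$.

**Theorem 4.1 (Optimality of the Exponent).** *Fix $\nu\ge1$ and $0<\varepsilon\le1/60$, and let $h=\lfloor(60\varepsilon)^{-2}\rfloor$. For every sufficiently large multiple $g$ of $\nu$, there is a $\nu$-certified instance with $U=2$ and $\omega\ge3/4$ that has the following property. Any deterministic algorithm that returns a $(1-\varepsilon)$-optimal allocation for every welfare function makes more than $g^{\nu h/20}$ queries to some welfare function.*

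### 4.2 Hardness for Nash and Power Mean Welfare

**Theorem 4.2 (Optimal Ratios for Unrestricted Uncertainty).**

1. *For all sets of the form (2), ratio $nm$ is attainable by linear programming for every welfare function. Ratio $g^{1/|p|}$ is attainable by Proposition 3.1 for $M_p$ with $p<0$.*
2. *Fix rationals $\delta,\gamma\in(0,1)$ and $p<0$. Unless P = NP, no polynomial-time algorithm finds a fractional allocation with ratio $(nm)^{1-\delta}$ for Nash welfare, or with ratio $g^{(1-\delta)/|p|}$ for $M_p$. This holds when $\mathcal V$ is a polytope. It also holds when $\mathcal V=E\cap\mathbb R^{nm}_+$ for one ellipsoid $E$ that lies in $\mathbb R_+^{nm}$ once its radius is multiplied by $1-\gamma$.*

The hard instances have $\omega>0$ and polynomially bounded $\log(U/\omega)$. Hence the dependence on $\nu$ cannot be removed from Theorem 3.3, even for Nash welfare. The hardness concerns finding an allocation, and does not require the algorithm to estimate its value.

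## 5 Conclusion

Robust fair allocation remains tractable well beyond independent groups and beyond the utilitarian and egalitarian objectives. If a bounded number of constraints certifies nonnegative utilities, every monotone concave welfare function has a polynomial-time approximation scheme, with an exponent of optimal order. For a single ellipsoid, Nash welfare passes from having such a scheme to being almost completely inapproximable at the radius where truncation begins. We leave open whether particular functions, such as Nash welfare, admit schemes whose exponent is independent of $\varepsilon$.

## A Limitations

Like the robust methods of [1], our algorithms return fractional allocations. Corollary 3.6 evaluates integral allocations but does not optimize over them efficiently. The constant in the exponent of Theorem 3.3 is large, and we report no experiments. We do not track rounding errors in the convex subproblems. The hard ellipsoids in Theorem 4.2 have singular covariance matrices.

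## B Proofs

### B.1 Proof of Proposition 3.1

The robust egalitarian welfare of $a$ is at least $t$ exactly when $\min_{v\in\mathcal V}c_G(a)^\top v\ge t$ for every $G$.

Write membership in $E_i$ as $v=\bar v_i+r_iS_i^{1/2}z_i$ with $\|z_i\|\le1$. Attach multipliers $y_i$ to these equations and $\beta\succeq0$ to $Qv\succeq b$. The Lagrangian of $\min c^\top v$ is
$$\Big(c-Q^\top\beta-\sum_iy_i\Big)^\top v+b^\top\beta+\sum_iy_i^\top\big(\bar v_i+r_iS_i^{1/2}z_i\big).$$
Its infimum over $v\succeq0$ and $\|z_i\|\le1$ is $b^\top\beta+\sum_i(\bar v_i^\top y_i-r_i\|S_i^{1/2}y_i\|)$ if $Q^\top\beta+\sum_iy_i\preceq c$, and is $-\infty$ otherwise.

Some feasible point has $\|z_i\|<1$ for all $i$, and all other constraints are affine. Slater's condition therefore gives strong duality with attainment. Apply this to $c=c_G(a)$, with separate multipliers for each $G$. ∎

### B.2 Proof of Lemma 3.4

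Let $\mathcal L=\{(t,x)\in\mathbb R\times\mathbb R^d:\|x\|\le t\}$, which is a self-dual cone, and let $e=(1,0)$. Put $J=\nu+1$.

**Step 1: Reduction to vectors in $\mathcal L$.** Identify the affine subspace in the definition of $C$ with a Euclidean space. For a large enough $d\ge1$, we can write $C=\{v:Y_j(v)\in\mathcal L,\ 0\le j\le\nu\}$ with affine maps $Y_j$, where $Y_0\equiv e$.

For an affine map $f$, let $\tilde f$ be the linear map with $\tilde f(1,v)=f(v)$. Let
$$\tilde C=\{(s,v):\tilde Y_j(s,v)\in\mathcal L\text{ for all }j\}.$$
The constraint $j=0$ says that $s\ge0$. Each $\tilde f_i$ is nonnegative on $\tilde C$. For $s>0$ this follows by scaling. For $s=0$, add a small positive multiple of $(1,v_0)$ with $v_0\in C$ and pass to the limit.

By the bipolar theorem, the dual cone of $\tilde C$ is the closure of $\sum_j\tilde Y_j^\top\mathcal L$. So each $f_i$ is a pointwise limit of functions of the form
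$$v\mapsto\sum_{j=0}^\nu\langle X_{ij},Y_j(v)\rangle,\qquad X_{ij}\in\mathcal L.$$
There are only finitely many tuples $(i_1,\dots,i_K)$, so the conclusion of the lemma passes to such limits along a subsequence. We may thus assume that each $f_i$ has this form. We also discard the indices with $\pi_i=0$.

Put $\bar X_j=\sum_i\pi_iX_{ij}$. By self-duality it suffices to find indices with
$$\frac1K\sum_{l=1}^KX_{i_lj}-(1-\varepsilon)\bar X_j\in\mathcal L\qquad\text{for all }j.\tag{3}$$

We may assume that $\bar X_j=e$ for every $j$, by the following three cases.

- If $\bar X_j$ is interior, apply a linear automorphism of $\mathcal L$ that sends it to $e$, namely a Lorentz boost followed by a scaling.
- If $\bar X_j$ is a nonzero boundary point, it spans an extreme ray. Then $X_{ij}=t_i\bar X_j$ with $t_i\ge0$, and we replace $X_{ij}$ by $t_ie$.
- If $\bar X_j=0$, all $X_{ij}$ vanish, and we replace them by $e$.

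In each case, (3) for the new vectors implies (3) for the old ones.

**Step 2: A barrier inequality.** For $Z=(T,y)$ in the interior of $\mathcal L$, call $\lambda_\pm=T\pm\|y\|$ its eigenvalues. Put $q=T^2-\|y\|^2$ and
$$\Phi(Z)=\frac1{\lambda_+}+\frac1{\lambda_-}=\frac{2T}q.$$
Define two linear functions of $X=(t,x)$:
$$\alpha_Z(X)=\frac{2t(T^2+\|y\|^2)-4Ty^\top x}{q^2},\qquad\beta_Z(X)=\frac{2(Tt-y^\top x)}q.$$
Both are nonnegative on $\mathcal L$, because $y^\top x\le t\|y\|$ there. Also $\alpha_Z(e)=\lambda_+^{-2}+\lambda_-^{-2}$ and $\beta_Z(e)=\Phi(Z)$.

For $X\in\mathcal L$ we have $(T+t)^2-\|y+x\|^2\ge q(1+\beta_Z(X))$. Hence
$$\Phi(Z+X)\le\frac{2(T+t)}{q(1+\beta_Z(X))}=\Phi(Z)-\frac{\alpha_Z(X)}{1+\beta_Z(X)}.\tag{4}$$

**Step 3: Greedy selection.** Let $\eta=\varepsilon/2$, and start from $Z_j=(2J/\eta)e$ for all $j$. A round selects one index $i$ and replaces every $Z_j$ by $Z_j-(1-\eta)e+X_{ij}$. We maintain the invariant that all $Z_j$ are interior and $\sum_j\Phi(Z_j)\le\eta$. It holds at the start.

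Given the invariant, each of the $2J$ eigenvalues $\lambda$ is at least $1/\eta$. The corresponding eigenvalue of $Z_j'=Z_j-(1-\eta)e$ is therefore
$$\lambda'=\lambda-(1-\eta)\ge(1-\eta)\lambda>0.$$
Let $A=\sum(\lambda')^{-2}$ and $B=\sum(\lambda')^{-1}$, summing over all $2J$ eigenvalues. Then $B\le\eta/(1-\eta)$, so $(1-\eta)(1+B)\le1$. Passing from the $Z_j$ to the $Z'_j$ raises the total potential by
$$\sum\frac{1-\eta}{\lambda\lambda'}\le(1-\eta)A.$$

Put $A_i=\sum_j\alpha_{Z'_j}(X_{ij})$ and $B_i=\sum_j\beta_{Z'_j}(X_{ij})$. Their means under $\pi$ are $A$ and $B$. Thus $A_i-(1-\eta)A(1+B_i)$ has nonnegative mean, and some $i$ satisfies $A_i/(1+B_i)\ge(1-\eta)A$. By (4), adding $X_{ij}$ to each $Z'_j$ lowers the total potential by at least $A_i/(1+B_i)$. This restores the invariant.

After $K$ rounds,
$$\frac1K\sum_lX_{i_lj}-\Big(1-\eta-\frac{2J}{\eta K}\Big)e\in\mathcal L.$$
Since $K\ge2J/\eta^2$, this gives (3). ∎

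### B.3 Proof of Proposition 3.5

We first record a consequence of the minimax theorem.

**Claim.** *Let $\mathcal S$ be finite, let $\theta\in(0,1]$, and let $f$ be nonnegative on $\mathcal S\cup\{v\}$. Suppose that for every $w\succeq0$ some $s\in\mathcal S$ has $\theta\,w^\top f(s)\le w^\top f(v)$. Then $\theta\min_{s\in\mathcal S}W(f(s))\le W(f(v))$.*

Indeed, apply the minimax theorem to the matrix with entries $\theta f_i(s)-f_i(v)$. It gives a distribution on $\mathcal S$ with $\theta\,\mathbb Ef(s)\preceq f(v)$. Monotonicity, (1) and concavity then give
$$W(f(v))\ge\theta\,W(\mathbb Ef(s))\ge\theta\min_{s\in\mathcal S}W(f(s)).$$

Now let $\eta=\varepsilon/2$ and $\Lambda=\{\tau(1-\eta)^{-j}:j=0,1,\dots\}\cap[\tau,R\tau]$, so that $|\Lambda|\le1+\eta^{-1}\ln R$. For each $K$-tuple of pairs $(i_l,d_l)\in[N]\times\Lambda$, put into $\mathcal S$ a minimizer over $\mathcal U$ of $\sum_lf_{i_l}/d_l$. The size bound follows.

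Fix $v\in\mathcal U$ and a nonzero $w\succeq0$. Choose $c_i\in\Lambda$ with $(1-\eta)f_i(v)\le c_i\le f_i(v)$. Apply Lemma 3.4 with accuracy $\eta$ to the functions $f_i/c_i$ and the distribution $\pi_i=w_ic_i/w^\top c$. Let $s\in\mathcal S$ be the minimizer belonging to the resulting pairs $(i_l,c_{i_l})$. Then
$$(1-\eta)\frac{w^\top f(s)}{w^\top c}\le\frac1K\sum_l\frac{f_{i_l}(s)}{c_{i_l}}\le\frac1K\sum_l\frac{f_{i_l}(v)}{c_{i_l}}\le\frac1{1-\eta}.$$
Since $w^\top c\le w^\top f(v)$ and $(1-\eta)^2\ge1-\varepsilon$, the Claim applies with $\theta=1-\varepsilon$. ∎

### B.4 Proof of Theorem 3.3

Let $\eta=\varepsilon/3$ and $F_\tau(a)=\inf_{v\in\mathcal V}W(u(a,v)+\tau\mathbf1)$.

**An approximate adversary.** Given $a\in\mathcal A$, fix $v_G$ at a minimizer of $u_G(a,\cdot)$ for every $G\notin\mathcal G_0$. Let $\mathcal U$ be the resulting slice of $\mathcal V$. By monotonicity, restricting to $\mathcal U$ does not change $F_\tau(a)$. By the product structure, linear minimization over $\mathcal U$ takes one oracle call.

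By Definition 3.2, $\mathcal U$ lies in a $\nu$-conic set on which $f=u(a,\cdot)+\tau\mathbf1$ is nonnegative. Apply Proposition 3.5 with $N=g$, $R=1+U/\tau$ and accuracy $\eta$, and evaluate $W$ on all scenarios. This finds $v^a\in\mathcal V$ with
$$F_\tau(a)\ge(1-\eta)\,\phi_a(a),\qquad\text{where }\phi_a(x)=W(u(x,v^a)+\tau\mathbf1).\tag{5}$$
The function $\phi_a$ is concave, and $\phi_a\ge F$ on $\mathcal A$. One call to $W$ gives a supergradient $\nabla_a$ of $\phi_a$ at $a$.

**The outer problem.** We use the usual volume argument for the ellipsoid method [15]. We work in the affine hull of $\mathcal A$, which we may assume has positive dimension.

At a center outside $\mathcal A$, cut with a violated constraint. At a center $a\in\mathcal A$, discard the points $x$ with $\nabla_a^\top(x-a)<0$. Every discarded $x\in\mathcal A$ satisfies $F(x)\le\phi_a(x)\le\phi_a(a)$. If $\nabla_a$ is orthogonal to the affine hull, then $\phi_a(a)\ge\mathrm{OPT}$ and we stop.

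Within its affine hull, the rational polytope $\mathcal A$ contains a ball of radius $2^{-\mathrm{poly}}$ and lies in one of radius $2^{\mathrm{poly}}$. After $\mathrm{poly}(\text{input size},\log(1/\eta))$ cuts, the current ellipsoid thus has smaller volume than $\eta\mathcal A$. For any $a^*\in\mathcal A$, some point $x\in(1-\eta)a^*+\eta\mathcal A$ has then been discarded, necessarily at a feasible center $a$. Since $x\succeq(1-\eta)a^*$, we get
$$\phi_a(a)\ge F(x)\ge(1-\eta)F(a^*).$$
Return the feasible center $\hat a$ with the largest value $\phi_a(a)$. By (5), $F_\tau(\hat a)\ge(1-\eta)^2\mathrm{OPT}$. This proves the first assertion, with the stated number of operations.

**Removing the shift.** Suppose that $\omega>0$ and $\tau=\eta\omega$. Let $a^{\mathrm E}$ be the allocation from Proposition 3.1, and put $a=(1-\eta)\hat a+\eta a^{\mathrm E}$. For all $v\in\mathcal V$,
$$u(a,v)\succeq(1-\eta)u(\hat a,v)+\tau\mathbf1\succeq(1-\eta)\big(u(\hat a,v)+\tau\mathbf1\big).$$
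By (1), $F(a)\ge(1-\eta)^3\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. ∎

### B.5 Proof of Corollary 3.6

Apply Proposition 3.5 with $\mathcal U=\mathcal V$ and $f(v)=v$. For every $a\succeq0$, the map $v\mapsto W(u(a,v))$ is nonnegative, nondecreasing and concave. This gives the lower bound on $F(a)$. The upper bound holds because $\mathcal S\subseteq\mathcal V$. Finally, a minimum of concave functions is concave. ∎

### B.6 Proof of Proposition 3.7

Fix $a$. Represent each $v\in\mathcal V$ by a parameter $z$ of the ellipsoid, with $\|z\|\le1$. Nonnegativity on the ellipsoid lets us write $u_G(a,v)=d_G(1-b_G^\top z)$ with $d_G\ge0$ and $\|b_G\|\le1$. Define the unit vectors
$$x_G=\big(b_G,\sqrt{1-\|b_G\|^2},\,0\big),\qquad y_v=\big(z,\,0,\sqrt{1-\|z\|^2}\big).$$
Then $u_G(a,v)=\frac12d_G\|x_G-y_v\|^2$.

We verify the hypothesis of the Claim in B.3 with $\theta=1/5$. Fix $v\in\mathcal V$ and $w\succeq0$. If $w^\top d=0$, there is nothing to prove. Otherwise draw $G$ with probability proportional to $w_Gd_G$. Put $\mu=\mathbb Ex_G$ and $\sigma^2=\mathbb E\|x_G-\mu\|^2$. As a function of $v'$, the quantity $w^\top u(a,v')$ is a fixed positive multiple of
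$$D(v')=\mathbb E\|x_G-y_{v'}\|^2=\sigma^2+\|\mu-y_{v'}\|^2.$$
The choice of $v^G$ gives $\|x_G-y_{v^G}\|\le\|x_G-y_v\|$. Hence $\|\mu-y_{v^G}\|\le\|\mu-x_G\|+\|x_G-y_v\|$. Squaring and averaging,
$$\mathbb E\,D(v^G)\le\sigma^2+2\sigma^2+2D(v)\le5D(v).$$
So some $v^G$ satisfies the hypothesis, and the Claim gives the upper bound. The lower bound is immediate.

The same argument applies to $u+\tau\mathbf1$, which has the same minimizers. Using these $g$ scenarios in B.4 replaces the factor $1-\eta$ in (5) by $1/5$. The resulting ratio is $5/(1-\eta)^2$, which is at most $5+\varepsilon$ when $\eta=\varepsilon/12$ and $\varepsilon\le1$. ∎

### B.7 Proof of Theorem 4.1

**The instance.** Let $t=h^{-1/2}$, so that $60\varepsilon\le t\le1$. Split $g$ single-agent groups into $\nu$ blocks of size $B\ge\varepsilon^{-2}$. Let $\mathcal Z$ consist of the vectors in $\mathbb R^g$ whose restriction to each block has norm at most $1$.

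Each agent receives one unit in total of two item types, both of capacity $g$. The safe item is worth $1-t/4$. The risky item is worth $1-z_i$ to agent $i$, where $z\in\mathcal Z$. This uncertainty set is itself $\nu$-conic and nonnegative. We may take $U=2$, and $\omega\ge3/4$.

Define
$$W_0(u)=\max\{s\ge0:u\succeq s(\mathbf1-z)\text{ for some }z\in\mathcal Z\}.$$
This function is nondecreasing and homogeneous. It is superadditive because $\mathcal Z$ is convex, so it is concave. Every $z\in\mathcal Z$ has average entry at most $B^{-1/2}\le\varepsilon$, which gives
$$W_0(u)\le\operatorname{avg}(u)/(1-\varepsilon).\tag{6}$$
Choose a set $H$ by taking $h$ agents uniformly from each block, independently across blocks. Define another welfare function by
$$W_H(u)=\min\Big\{W_0(u),\ \frac{\operatorname{avg}_H(u)}{1-t/2}\Big\}.$$

**A query rarely detects $H$.** Fix $u$, and fix a vector $z$ attaining $W_0(u)$. If $W_H(u)<W_0(u)$, then $\operatorname{avg}_H(z)>t/2$, that is, $\sum_{i\in H}z_i>\nu\sqrt h/2$.

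Let $T=\{i:z_i>t/4\}$. Since $\|z\|^2\le\nu$, we have $|T|\le16\nu h$. The agents in $H\setminus T$ contribute at most $\nu\sqrt h/4$ to the sum, so those in $H\cap T$ contribute more than $\nu\sqrt h/4$. By Cauchy–Schwarz, $|H\cap T|>\nu h/16$.

A fixed set of $j$ agents lies in $H$ with probability at most $(h/B)^j$. Therefore
$$\Pr[W_H(u)\ne W_0(u)]\le2^{16\nu h}(h/B)^{\nu h/16}=O(g^{-\nu h/16}).$$
When the two values agree, every supergradient of $W_0$ at $u$ is also one of $W_H$, because $W_H\le W_0$.

Suppose that the algorithm makes at most $g^{\nu h/20}$ queries on $W_0$. With probability $1-o(1)$ as $g\to\infty$, all the answers are also valid for $W_H$. In that event it returns the same allocation for both functions.

**The allocation cannot serve both functions.** Let $y_i$ be agent $i$'s share of the safe item in this allocation. Under $W_0$, the all-risky allocation guarantees at least $1$. Applying (6) at $z=0$ therefore gives
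$$1-\tfrac t4\operatorname{avg}(y)\ge(1-\varepsilon)^2,$$
so $\operatorname{avg}(y)\le8\varepsilon/t$. By Markov's inequality, $\operatorname{avg}_H(y)\le16\varepsilon/t$ with probability at least $1/2$. Fix an undetected $H$ with this property.

The vector $z=t\mathbf1_H$ belongs to $\mathcal Z$. At this vector,
$$\operatorname{avg}_H(u)=1-t+\tfrac{3t}4\operatorname{avg}_H(y)\le1-t+12\varepsilon.$$
Under $W_H$, the returned allocation thus guarantees at most $(1-t+12\varepsilon)/(1-t/2)$. The all-safe allocation guarantees at least $1-t/4$. Since $t>52\varepsilon$,
$$1-t+12\varepsilon<1-\varepsilon-\tfrac{3t}4\le(1-\varepsilon)(1-\tfrac t4)(1-\tfrac t2).$$
So the returned allocation is not $(1-\varepsilon)$-optimal for $W_H$, a contradiction. ∎

### B.8 Proof of Theorem 4.2

**Part 1.** For each agent-item pair, find an allocation maximizing that coordinate. The average $a^0$ of these $nm$ allocations satisfies $a^0\succeq a/(nm)$ for all $a\in\mathcal A$. By (1), it has ratio $nm$. For $p<0$, use $M_{-\infty}\le M_p\le g^{1/|p|}M_{-\infty}$.

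**Part 2.** We treat both cases together, writing $p=0$ for Nash welfare. Let $\theta=\delta/4$.

*Step 1: A gap for the adversary.* We use Zuckerman's theorem [12] in its gap form. For each fixed $\theta>0$, a polynomial-time reduction maps a Boolean formula to a graph on some number $N\ge2$ of vertices. Its independence number is at least $N^{1-\theta}$ if the formula is satisfiable, and at most $N^\theta$ otherwise.

Fix an input formula. We need graphs of a common size for all its restrictions by partial assignments. Let $N_0$ be a polynomial bound on their numbers of vertices. Take a polynomially bounded integer $g\ge N_0^{1/\theta}$ that exceeds a sufficiently large constant.

Replace each graph by its largest lexicographic power with at most $g$ vertices. This power has more than $g^{1-\theta}$ vertices. Pad it to $g$ vertices by adding universal vertices. The independence number is multiplicative under lexicographic products, so it is now at least $g^{1-2\theta}$ in the satisfiable case and at most $g^\theta$ otherwise.

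Let $\zeta=2^{-g^2}$. For a restricted formula $\varphi$, define
$$P_\varphi=\{x\in[\zeta,1]^g:x_i+x_{i'}\ge1\text{ for every edge }ii'\},\qquad\mu_\varphi=\min_{x\in P_\varphi}M_p(x)>0.$$
Setting $x_i=\zeta$ on an independent set and $x_i=1$ elsewhere is feasible. Conversely, the coordinates below $1/2$ of any feasible point form an independent set. For large $g$ this gives the following bounds, where the second row uses $2^{|p|}\le g^{\theta-1}\zeta^{-|p|}$.

| | $\varphi$ satisfiable | $\varphi$ unsatisfiable |
|---|---|---|
| $p=0$ | $\mu_\varphi\le\zeta^{\,g^{-2\theta}}$ | $\mu_\varphi\ge\frac12\zeta^{\,g^{\theta-1}}$ |
| $p<0$ | $\mu_\varphi\le\zeta\,g^{-2\theta/p}$ | $\mu_\varphi\ge\zeta\,(g^{1-\theta}/2)^{-1/p}$ |

The two cases are thus separated by a factor of at least $\Gamma$, where $\Gamma=2^{g-1}$ for $p=0$ and $\Gamma=(g^{1-3\theta}/2)^{1/|p|}$ for $p<0$.

*Step 2: An allocation instance.* Take $L\le\Gamma$ restricted formulas $\varphi_1,\dots,\varphi_L$, and write $\mu_j=\mu_{\varphi_j}$. Create $g$ single-agent groups and $L$ item types of capacity $g$. Each agent receives exactly one unit in total.

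Let $\sigma$ be the cyclic shift of coordinates. The possible $g\times L$ valuation matrices form the convex hull of the matrices that have some column $j$ in $\sigma^sP_{\varphi_j}$, for some $s\in[g]$, and all other columns zero.

We describe this hull by Balas's construction [16]. Introduce weights $t_{js}\ge0$ summing to $1$, and vectors $x^{js}$ satisfying the inequalities of $P_{\varphi_j}$ with right-hand sides multiplied by $t_{js}$. Set column $j$ equal to $\sum_s\sigma^sx^{js}$. After adding slack variables, we have a polytope $P$ defined by linear equations in $O(Lg^3)$ nonnegative variables.

Store the auxiliary variables as valuations of dummy item types of capacity zero, and fix unused entries at zero. This gives an instance with $\mathcal V=P$ and $nm=O(Lg^3)$. The uniform allocation shows that $\omega\ge\zeta/L$.

*Step 3: An approximate allocation eliminates a formula.* Let $a^j$ be column $j$ of an allocation $a$, and let $\bar a_j$ be its average entry. Then $\sum_j\bar a_j=1$. Let $x$ attain $\mu_j$, and write $\odot$ for the coordinatewise product. Symmetry, concavity and homogeneity of $M_p$ give
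$$F(a)\le\frac1g\sum_{s}M_p(a^j\odot\sigma^sx)=\frac1g\sum_sM_p\big((\sigma^{-s}a^j)\odot x\big)\le\bar a_j\mu_j.\tag{7}$$
If all agents receive the same bundle $y$, concavity in the valuations gives $F(a)\ge\min_jy_j\mu_j$.

Suppose that exactly one formula $\varphi_{j^*}$ is satisfiable. Then $\mu_j\ge L\mu_{j^*}$ for all $j\ne j^*$. The bundle with $y_j=\frac1{2L}+\frac12[j=j^*]$ shows that $\mathrm{OPT}\ge\mu_{j^*}/2$. By (7), any allocation with ratio below $L/2$ has $\bar a_{j^*}>1/L$.

Given an allocation with ratio below $L/2$, delete a formula with the smallest $\bar a_j$. If exactly one formula was satisfiable, it survives. If several were, at least one survives, because only one formula is deleted.

*Step 4: Deciding satisfiability.* For $p<0$, take $L=\lfloor\Gamma\rfloor$. Then $g^{(1-\delta)/|p|}<L/2$ for large $g$. For $p=0$, take $L=g^c$ with a fixed integer $c$ satisfying $(c+3)(1-\delta)<c$. Then $L\le\Gamma$ and $(nm)^{1-\delta}<L/2$ for large $g$. In both cases $L$ is polynomially bounded, and an algorithm with the stated ratio can perform Step 3.

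Maintain a list of fewer than $L$ assignments to the first $i$ variables of the input formula, starting with the empty assignment. Extend each in both ways. While the list has at least $L$ members, apply Step 3 to $L$ of the corresponding restrictions and delete one member. If the input is satisfiable, some member always extends to a satisfying assignment. Checking the final list decides satisfiability in polynomial time.

*Step 5: One truncated ellipsoid.* By linear programming and linear algebra, compute a rational point $v^0$ in the relative interior of $P$, and the orthogonal projector $\Pi$ onto the direction space of $\operatorname{aff}P$. Since $P$ is defined by equations and nonnegativity, it is the nonnegative part of $\operatorname{aff}P$. If $v^0_e=0$, then coordinate $e$ vanishes on $P$, so row $e$ of $\Pi$ is zero.

Let $D\ge1$ be an integer bound on the diameter of $P$. Put $\kappa=\gamma/2$ and $T=D/(\kappa^2\min\{v_e^0:v^0_e>0\})$. Using one further dummy coordinate, define the concentric ellipsoids
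$$E(r)=\Big\{\Big(sv^0+\frac D\kappa\Pi z,\ s-1\Big):\ s=1+T(1+z_0),\ \ z_0^2+\|z\|^2\le r^2\Big\}.$$
On $E(1-\kappa)$ we have $s\ge1+T\kappa$. The choice of $T$ therefore makes this ellipsoid nonnegative. Take $E=E(1+\kappa)$. It has the required shrinking property, because $(1-\gamma)(1+\kappa)\le1-\kappa$.

Setting $z_0=-1$ and $\|z\|\le\kappa$ shows that $E$ contains $P\times\{0\}$. Conversely, every nonnegative point of $E$ has the form $(sv,s-1)$ with $s\ge1$ and $v\in P$. By monotonicity, the truncated ellipsoid defines the same function $F$ as $P$, and the same $\omega$. All its data have polynomial bit length, so Steps 3 and 4 apply unchanged. ∎
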